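# Limits of norm minimization for decentralized sketching of low-rank matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the choice of a matrix norm can improve exact recovery of a rank-$r$ matrix in $\mathbb R^{d_1\times d_2}$ from $L$ noiseless Gaussian measurements of each column. Let $4r\le L\le d_1/2$, and draw the columns from a specified bounded radial distribution in a uniformly random subspace. We show that every norm fixed in advance needs on the order of
$$(rd_1/L)^{\frac{L-r+1}{L-r-1}}$$
columns, and that the nuclear norm attains this order. For $d\times d$ matrices of fixed rank from this model, the best norm has a sharp threshold at $L=(2+o(1))\log d/\log\log d$. We then show that the obstruction disappears for the mixed norm when the columns are rescaled to unit length: $O(rd_1/L+r^2)$ columns suffice. The nuclear norm gains nothing in order from this rescaling, so for fixed $r$ and $L$ the two norms are separated by a power of $d_1$.

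## 1 Introduction

In decentralized sketching, data vectors $x_1,\dots,x_{d_2}$ share an unknown $r$-dimensional subspace of $\mathbb R^{d_1}$, but each must be compressed without access to the others. The decoder receives
$$y_i=B_i^\top x_i,\qquad i=1,\dots,d_2, \tag{1}$$
where the matrices $B_i\in\mathbb R^{d_1\times L}$ have independent $\mathcal N(0,1)$ entries. It must reconstruct $X_0=[x_1,\dots,x_{d_2}]$.

Srinivasa, Lee, Junge and Romberg [1] proposed choosing the regularizing norm to suit these observations. Among the tensor norms they selected
$$\|X\|_{1\to2}=\max_i|Xe_i|,\qquad \|X\|_{\rm mixed}=\inf_{X=PQ}\|P\|_F\|Q\|_{1\to2},$$
where $|\cdot|$ is the Euclidean norm. They proved approximate recovery by least squares over
$$\kappa(\alpha,R)=\{X:\|X\|_{1\to2}\le\alpha,\ \|X\|_{\rm mixed}\le R\}.$$
In their simulations, which used columns of equal length, this estimator outperformed the nuclear norm.

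This raises two questions. How much can be gained by designing the norm? Is the mixed norm ever provably better than the nuclear norm? We answer both for exact recovery without noise.

### 1.1 Norm-based exact recovery

We say that a norm $f$ on $\mathbb R^{d_1\times d_2}$ *recovers* $X_0$ if $X_0$ is the unique solution of
$$\min_X f(X)\quad\text{subject to}\quad B_i^\top Xe_i=y_i,\quad i=1,\dots,d_2. \tag{2}$$
The norm may depend on the dimensions, on $L$ and on the distribution of $X_0$, but not on the realizations of $X_0$ or the $B_i$. It need not be computable or have any invariance. If $X_0$ is the only point of a symmetric convex body consistent with (1), then the norm of that body recovers $X_0$. Our lower bound therefore also covers exact recovery over any fixed $\kappa(\alpha,R)$.

We use the random model
$$X_0=UV,\qquad V=[v_1,\dots,v_{d_2}]. \tag{3}$$
Here $U\in\mathbb R^{d_1\times r}$ is Haar distributed with orthonormal columns. The $v_i$ are independent of $U$ and of each other, with a common radial log-concave density $p(|v|)$ on $\mathbb R^r$. We measure the regularity of this density by
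$$s(v)=\frac1{p(|v|)}\int_{|v|}^\infty tp(t)\,dt,\qquad \Lambda=\frac1r\left[\mathbb E\left(\frac{|v|^2}{s(v)}\right)^3\right]^{1/3}.$$

For the standard Gaussian, $s=1$ and $\Lambda\le3$. Our main example is the *bounded model*, in which $v$ consists of the first $r$ coordinates of a uniform unit vector in $\mathbb R^{r+8}$. Then $p(t)\propto(1-t^2)_+^3$ and $s(v)=(1-|v|^2)/8$. Thus $|v|^2/s(v)$ has the law of $8\chi_r^2/\chi_8^2$, with independent chi-squared variables, and $\Lambda\le7$. In this model $|x_i|\le1$ and $\mathbb E|x_i|^2\ge1/9$, so $X_0$ is typically incoherent in the sense of [1].

### 1.2 Main results

Throughout, $C$ and $c$ are positive absolute constants, and $C_\delta$ depends only on $\delta$. Set
$$m=L-r+1,\qquad \Theta=\frac{m\,d_2^{\,1-2/m}}{r\,d_1}.$$

**Theorem 1 (every norm).** *Let $r+2\le L\le d_1/2$, and let $X_0$ follow (3) with $\Lambda<\infty$. Every norm $f$ satisfies*
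$$\mathbb P(f\text{ recovers }X_0)\le C(\Lambda\Theta)^{1/12}.$$

**Theorem 2 (nuclear norm).** *Let $r+2\le L\le d_1/2$. Fix a rank-$r$ matrix with compact singular value decomposition $X_0=U\Sigma W$, where $W\in\mathbb R^{r\times d_2}$. Put $\mu=(d_2/r)\|W\|_{1\to2}^2$.*

*(a) The nuclear norm recovers $X_0$ with probability at most $4\Theta^{1/6}$.*

*(b) If $L\ge4r$ and $\Theta\ge C_\delta\mu$, it recovers $X_0$ with probability at least $1-\delta$.*

**Corollary 1.** *Let $X_0$ follow the bounded model.*

*(a) For $4r\le L\le d_1/2$, the least $d_2$ at which some norm recovers $X_0$ with probability at least $1/2$ is within absolute constant factors of $(rd_1/L)^{m/(m-2)}$.*

*(b) Fix $r$ and $\eta>0$, and let $d_1=d_2=d\to\infty$. If $L\le(2-\eta)\log d/\log\log d$, the recovery probability tends to zero uniformly over all norms. If $L\ge(2+\eta)\log d/\log\log d$, it tends to one for the nuclear norm.*

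Rescaling the columns of (3) to unit length makes them uniform on the sphere of their subspace. This changes the answer.

**Theorem 3 (mixed norm).** *Let the columns of $X_0$ be independent and uniform on the unit sphere of an $r$-dimensional subspace. Suppose that $4r\le L\le d_1/2$ and*
$$d_2\ge C_\delta\,(rd_1/L+r^2).$$
*With probability at least $1-\delta$, $X_0$ is the only matrix consistent with (1) whose mixed norm is at most $\sqrt r$. On this event the mixed norm recovers $X_0$, and least squares over $\kappa(1,\sqrt r)$ returns $X_0$.*

We note several consequences.

- Take $r=1$ and $L=4$. In the bounded model, every norm needs order $d_1^2$ columns. After rescaling, the nuclear norm still needs order $d_1^2$, whereas the mixed norm needs $O(d_1)$.
- Rescaling is a decentralized operation. Each node sends $|x_i|$ with its sketch, and the decoder divides by it. For fixed $r$ and $L\ge4r$, this one extra number makes $d_2=O(d_1)$ sufficient. By Theorem 1, no fixed number of extra Gaussian measurements does so for any norm.
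- With dense Gaussian measurements, the nuclear norm needs only about $3r(d_1+d_2-r)$ observations [2]. For square matrices of fixed rank in the bounded model, decentralization therefore costs every norm an unbounded factor.

### 1.3 Related work

The closest work is [1] and its sequel [3]. The sequel reduces the logarithmic factors and proves a minimax lower bound that nearly matches at high noise. That lower bound vanishes without noise, and neither paper obtains exact recovery or proves a separation between norms.

For exactly low-rank matrices, Vaswani [4] analyzes a nonconvex method. With bounded coherence and condition number, it reaches accuracy $\epsilon$ when $Ld_2\gtrsim r(d_1+d_2)(r+\log(1/\epsilon))$ and $L\gtrsim\max(r,\log d_1,\log d_2)\log(1/\epsilon)$. When $L\ge\max(4r,\log d_2)$, Theorem 2(b) gives exact recovery from $Ld_2\gtrsim\mu rd_1$, for any condition number. Noisy versions of (1) are studied in multi-task regression, for example in [5, 6].

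Traonmilin, Gribonval and Vaiter [7] prove that the nuclear norm is an optimal convex regularizer for criteria based on restricted isometry constants. Theorem 1 bounds the recovery probability itself, under column-wise measurements. The use of a narrow subdifferential to rule out recovery appears in Oymak et al. [8], for combinations of given norms. Our main new ingredient, Lemma 1, bounds the subdifferential of an arbitrary norm. We know of no earlier result giving the exponent $m/(m-2)$ or the threshold in Corollary 1, even for the nuclear norm.

The upper bounds use an empirical-process argument in the style of Mendelson's small-ball method [9]. They also use the known connection between max-type norms and weighted nuclear norms; see [10].

## 2 Properties of norms on random low-rank matrices

For a norm $f$ and a matrix $X_0=UV$, define
$$\mathcal S_i=\{Ye_i:Y\in\partial f(X_0)\},\qquad \omega_i(z)=\max_{y,y'\in\mathcal S_i}\langle y-y',z\rangle,\qquad \bar\omega_i=\mathbb E_z\,\omega_i(z),$$
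where $z$ is uniform on the unit sphere of $\operatorname{range}(U)^\perp$.

Recovery requires the sets $\mathcal S_i$ to be wide. Wide subdifferentials, however, force $f$ to curve along the rank-$r$ matrices, and integration by parts limits the average curvature. The first lemma makes this precise. All lemmas are proved in the supplementary material.

**Lemma 1.** *Under (3), there are functions $w_i\in\mathbb R^r$ and $A,A_i\ge0$ of $(U,V)$ such that, almost surely,*
$$U^\top y=w_i\ \ (y\in\mathcal S_i),\qquad f(X_0)=\sum_i\langle w_i,v_i\rangle,\qquad r\bar\omega_i\le2\sqrt{AA_i}.$$
*Moreover, with $A'=\sum_is(v_i)A_i$,*
$$\mathbb E[A\mid V]\le\mathbb E[f(X_0)\mid V],\qquad \mathbb E[A'\mid U]\le\mathbb E[f(X_0)\mid U].$$

The second lemma compares these averages with $f(X_0)$ itself.

**Lemma 2.** *Assume (3), $d_1\ge2r+4$ and $0<\delta<1$. Each of the following holds with probability at least $1-\delta$:*
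$$\mathbb E[f(X_0)\mid U]\le C\delta^{-1}f(X_0),\qquad \mathbb E[f(X_0)\mid V]\le C\delta^{-3/2}f(X_0).$$

## 3 Proofs of the lower bounds

### 3.1 Splitting the sketches

Fix $U$ and an orthonormal complement $U_\perp$. Write
$$a_i=U^\top B_i,\qquad G_i=U_\perp^\top B_i,\qquad k=L-r.$$
Almost surely $a_i$ has rank $r$. Let the columns of $K_i\in\mathbb R^{L\times k}$ be an orthonormal basis of its kernel. Given vectors $w_i\in\mathbb R^r$, which may depend on $(a_j)_j$, define
$$\rho_i=|a_i^\dagger w_i|,\qquad g_i=G_ia_i^\dagger w_i/\rho_i,\qquad H_i=G_iK_i. \tag{4}$$
If $w_i=0$, let $g_i$ be a fresh standard Gaussian vector.

Since $a_i^\dagger w_i\perp\ker a_i$, all the $g_i$ and $H_i$ are independent and standard Gaussian, conditionally on $(a_j)_j$. For deterministic $w_i\ne0$, the inverse Wishart identity gives
$$\rho_i^2=w_i^\top(a_ia_i^\top)^{-1}w_i=|w_i|^2/\xi_i^2,\qquad \xi_i^2\sim\chi_m^2. \tag{5}$$
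Among $d_2$ columns, the smallest $\xi_i^2$ is of order $md_2^{-2/m}$. A fixed norm cannot know which column this will be. The next lemma quantifies the consequence.

**Lemma 3.** *Let $r+2\le L\le d_1/2$. Fix $X_0=UV$, and suppose that $U^\top y=w_i$ for all $i$ and $y\in\mathcal S_i$. Set*
$$\tau_i=\frac{\sqrt{d_1}\,|w_i|}{2\bar\omega_i},$$
*with $\tau_i=0$ when $w_i=0$. If $f$ recovers $X_0$ with probability at least $\delta>0$, then $\|\tau\|_m\le9\sqrt m\,\delta^{-3}$.*

### 3.2 Proof of Theorem 1

Write the recovery probability as $7\delta>0$. With probability at least $6\delta$ over $(U,V)$, the conditional recovery probability is at least $\delta$, so Lemma 3 applies.

Put $\zeta_i=|v_i|^2/s(v_i)$ and $q=m/(m-2)\le3$. Then $\mathbb E\|\zeta\|_q\le\Lambda rd_2^{1-2/m}$. By Markov's inequality and Lemmas 1 and 2, outside an event of probability at most $5\delta$,
$$A\le C\delta^{-5/2}f(X_0),\qquad A'\le C\delta^{-2}f(X_0),\qquad \|\zeta\|_q\le\delta^{-1}\Lambda rd_2^{1-2/m}.$$
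Choose $(U,V)$ with $X_0\ne0$ at which these bounds and the conclusions of Lemmas 1 and 3 all hold. The Cauchy–Schwarz and Hölder inequalities give
$$\begin{aligned}
f(X_0)&\le\sum_i|w_i||v_i|=\frac2{\sqrt{d_1}}\sum_i\tau_i\bar\omega_i|v_i|
\le\frac{4\sqrt A}{r\sqrt{d_1}}\sum_i\tau_i\sqrt{\zeta_i}\sqrt{s(v_i)A_i}\\
&\le\frac{4\sqrt{AA'}}{r\sqrt{d_1}}\,\|\tau\|_m\|\zeta\|_q^{1/2}
\le C\delta^{-6}\sqrt{\Lambda\Theta}\,f(X_0).
\end{aligned}$$
Hence $\delta^{12}\le C\Lambda\Theta$. ∎

### 3.3 Proof of Theorem 2(a)

The subdifferential of the nuclear norm is
$$\partial\|X_0\|_*=\{UW+Z:U^\top Z=0,\ ZW^\top=0,\ \|Z\|\le1\}. \tag{6}$$
Thus $w_i=We_i$ and $\bar\omega_i\le2$. If the recovery probability is $\delta>0$, then $\sum_i|w_i|^2=r$ and Lemma 3 yield
$$\frac{rd_1}{16}\le\|\tau\|_2^2\le d_2^{1-2/m}\|\tau\|_m^2\le81\,m\,d_2^{1-2/m}\delta^{-6}.$$
So $\delta\le4\Theta^{1/6}$. ∎

## 4 Proofs of the upper bounds

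Both upper bounds follow from one criterion. It allows $W$ to depend on part of the sketches.

**Lemma 4.** *Let $2r\le L\le d_1/2$ and $0<\varepsilon<1$. Condition on $(a_i)_i$. Suppose that $W=[w_1,\dots,w_{d_2}]$ satisfies $WW^\top=I_r$ and, with $\rho_i$ as in (4),*
$$\sum_i\rho_i^2\le\frac23,\qquad d_1\max_i\rho_i^2\le\varepsilon,\qquad d_1\max_i|w_i|^2\le\varepsilon k. \tag{7}$$
*With conditional probability at least $1-C\sqrt\varepsilon$, the nuclear norm recovers $U\Sigma W$ for every positive definite $\Sigma$.*

### 4.1 Proof of Theorem 2(b)

Suppose that $\Theta\ge e\mu/\varepsilon^2$. The last condition in (7) holds because $d_1\max_i|w_i|^2\le\mu m/\Theta$ and $m\le2k$.

The bound $\mathbb P(\chi_m^2\le tm)\le(et)^{m/2}$ shows that, with probability at least $1-\varepsilon$,
$$\min_i\xi_i^2\ge(m/e)(\varepsilon/d_2)^{2/m}.$$
On this event, (5) gives $d_1\max_i\rho_i^2\le e\mu/(\varepsilon\Theta)\le\varepsilon$.

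Finally, the independent variables $\rho_i^2\mathbf 1\{\rho_i^2\le\varepsilon\}$ have a sum with mean at most $r/(m-2)\le1/2$ and variance at most $\varepsilon/2$. By Chebyshev's inequality, this sum exceeds $2/3$ with probability at most $18\varepsilon$.

Thus (7) holds with probability at least $1-19\varepsilon$. Apply Lemma 4 with $\varepsilon=c\delta^2$. ∎

### 4.2 Proof of Corollary 1

In the bounded model, $\sqrt{r+8}\,v_i$ is isotropic and subgaussian with an absolute constant. For $d_2\ge Cr$, the singular value bound for such vectors [11, Theorem 4.6.1] gives $VV^\top\succeq\frac{d_2}{2(r+8)}I_r$ with probability at least $1-2e^{-cd_2}$. Then
$$|We_i|^2=v_i^\top(VV^\top)^{-1}v_i\le18r/d_2,$$
so $\mu\le18$. Also $d_2\ge2r\Theta$. Hence the nuclear norm succeeds with probability at least $1-\delta$ once $\Theta\ge C_\delta$. By Theorem 1, every norm succeeds with probability at most $C\Theta^{1/12}$.

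Part (a) follows because $3L/4\le m\le L$ and $m/(m-2)\le2$.

For (b), take $L\sim\gamma\log d/\log\log d$ with $\gamma>0$ fixed. Then $\Theta=(\log d)^{1-2/\gamma+o(1)}$, which tends to zero for $\gamma<2$ and to infinity for $\gamma>2$. Adding measurements preserves recovery, which covers the remaining values of $L$. ∎

### 4.3 Proof of Theorem 3

On unit columns, many weighted nuclear norms support the mixed norm at $X_0$. In the analysis we may choose one that ignores every column with small $\xi_i$.

**Lemma 5.** *Let $v_1,\dots,v_{d_2}$ be independent uniform unit vectors in $\mathbb R^r$. Let $\theta_i$ be independent Bernoulli variables with mean at least $1/3$, independent of the $v_i$. With probability at least $1-Cr/\sqrt{d_2}$, there are weights satisfying*
$$0\le\beta_i\le108\,\theta_ir/d_2,\qquad \sum_i\beta_iv_iv_i^\top=I_r.$$

Write $X_0=UV$ with $|v_i|=1$. This factorization gives $\|X_0\|_{\rm mixed}\le\sqrt r$.

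Put $\xi_i=1/|a_i^\dagger v_i|$ and $\theta_i=\mathbf 1\{\xi_i^2\ge m/2\}$. By (5), the $\xi_i^2$ are independent $\chi_m^2$ variables, independent of $V$. Cantelli's inequality gives $\mathbb P(\theta_i=0)\le8/(8+m)\le2/3$.

Take the weights from Lemma 5, and set $D=\operatorname{diag}(\sqrt{\beta_i})$ and $W=VD$. Then $WW^\top=I_r$ and $\sum_i\beta_i=r$. Moreover,
$$|w_i|^2=\beta_i,\qquad \rho_i^2\le2\beta_i/m,\qquad \sum_i\rho_i^2\le2r/m\le2/3.$$
The assumption on $d_2$ now gives (7) with $\varepsilon=c\delta^2$. Therefore, with total probability at least $1-\delta$, the nuclear norm recovers $X_0D=UW$.

On this event, let $X$ be consistent with (1) and satisfy $\|X\|_{\rm mixed}\le\sqrt r$. For each $t>0$, factor $X=PQ$ with $\|P\|_F^2\le r+t$ and $\|Q\|_{1\to2}\le1$. Then $\|QD\|_F^2\le r$, so $\|XD\|_*\le\sqrt{r(r+t)}$. Letting $t\to0$ gives
$$\|XD\|_*\le r=\|UW\|_*.$$
The matrices $XD$ and $UW$ have the same sketches, so $XD=UW$.

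It remains to identify the columns of weight zero. For the same factorization,
$$r=\|U^\top XD\|_*\le\sqrt r\,\|U^\top P\|_F.$$
Hence $\|U_\perp^\top P\|_F^2\le t$, and $|U_\perp^\top Xe_i|^2\le t$ for every $i$. As $t$ is arbitrary, all columns of $X$ lie in $\operatorname{range}(U)$. Each $B_i^\top$ is injective on that space, so $X=X_0$. ∎

## 5 Discussion

In the bounded model with $4r\le L\le d_1/2$, no norm improves on the nuclear norm by more than a constant factor in the number of columns needed for exact recovery. With unit columns, the mixed norm can improve on it by a power of the dimension. The difference comes from $U^\top\partial f(X_0)$. When the coefficients have a density, this set is almost surely a single point. On unit columns, the mixed norm has enough subgradients to discount poorly measured columns.

The lower bound concerns exact recovery by a fixed norm. It does not restrict approximate recovery, nonconvex methods or reweighting based on the data. We do not claim that it is sharp for $L<4r$.

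## Supplementary material

### S1 Proof of Lemma 1

**Differentiability.** Define $\psi(U,V)=f(UV)$ on all of $\mathbb R^{d_1\times r}\times\mathbb R^{r\times d_2}$. For $Y\in\partial f(UV)$,
$$\psi(U+P,V+Q)\ge\psi(U,V)+\langle Y,PV+UQ\rangle+\langle Y,PQ\rangle. \tag{8}$$
The subgradients of a norm are uniformly bounded. For large $K$, the function $\psi+K(\|U\|_F^2+\|V\|_F^2)$ therefore has a supporting affine function at every point, and so is convex. By Alexandrov's theorem [12, Chapter 6], $\psi$ has a second-order Taylor expansion at almost every point. Call such points regular.

Regularity is preserved by $(U,V)\mapsto(UR,R^{-1}V)$ for invertible $R$, because this linear map preserves $\psi$. Take independent standard Gaussian matrices $G,V'$, and the polar decomposition $G=UR$. Then $(U,RV')$ is almost surely regular. Here $U$ is Haar and independent of $RV'$, whose law is equivalent to Lebesgue measure. Thus the pair in (3) is almost surely regular.

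**Widths.** At a regular point, write the quadratic term of the expansion as $\frac12\mathcal H(P,Q)$. Comparison with (8) shows that every $Y\in\partial f(UV)$ satisfies
$$YV^\top=\nabla_U\psi,\qquad U^\top Y=\nabla_V\psi,\qquad \mathcal H(P,Q)\ge2\langle Y,PQ\rangle.$$
Let $w_i=(\nabla_V\psi)e_i$. Since $\langle Y,X_0\rangle=f(X_0)$,
$$f(X_0)=\sum_i\langle w_i,v_i\rangle=\langle\nabla_U\psi,U\rangle. \tag{9}$$

Add the inequality for $(P,Q)$ and $Y$ to the one for $(P,-Q)$ and $Y'$. This gives $\langle Y-Y',PQ\rangle\le\mathcal H(P,0)+\mathcal H(0,Q)$, where both terms on the right are nonnegative. Replacing $(P,Q)$ by $(tP,Q/t)$ and optimizing gives
$$\langle Y-Y',PQ\rangle\le2\sqrt{\mathcal H(P,0)\,\mathcal H(0,Q)}.$$
Take $P=ze_j^\top$ and $Q=e_je_i^\top$, so that $PQ=ze_i^\top$. Maximize over $Y,Y'$, sum over $j\le r$, and average over $z$. Cauchy–Schwarz yields $r\bar\omega_i\le2\sqrt{AA_i}$, where
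$$A=\sum_{j=1}^r\mathbb E_z\mathcal H(ze_j^\top,0),\qquad A_i=\sum_{j=1}^r\mathcal H(0,e_je_i^\top).$$

**The mean of $A$.** Condition on $V$. With $u_j=Ue_j$, the matrix
$$U_t=U+\big((\cos t-1)u_j+(\sin t)z\big)e_j^\top$$
is again Haar distributed. By convexity in $U$, the remainder
$$R_t=\psi(U_t,V)-\psi(U,V)-\langle\nabla_U\psi,U_t-U\rangle$$
is nonnegative. Its mean is $(1-\cos t)\,\mathbb E\langle\nabla_U\psi,u_je_j^\top\rangle$, by the symmetry of $z$. Also $2R_t/t^2\to\mathcal H(ze_j^\top,0)$ almost surely as $t\to0$. Fatou's lemma, summation over $j$ and (9) give $\mathbb E[A\mid V]\le\mathbb E[f(X_0)\mid V]$.

**The mean of $A'$.** Condition on everything except $v_i$. Then $\psi$ is a convex Lipschitz function of $v=v_i$, with gradient $w_i$ and pointwise Laplacian $A_i$ almost everywhere. Its distributional Laplacian is a nonnegative measure whose absolutely continuous part has density $A_i$ [12, Chapter 6]. For almost every $t>0$, the divergence theorem therefore gives
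$$\int_{|v|<t}A_i\,dv\le\frac1t\int_{|v|=t}\langle w_i,v\rangle\,d\sigma(v),$$
where $\sigma$ is surface measure. Multiply by $tp(t)$ and integrate over $t$. The result implies $\mathbb E_{v_i}[s(v_i)A_i]\le\mathbb E_{v_i}\langle w_i,v_i\rangle$. Average over the other columns, sum over $i$, and use (9). ∎

### S2 Proof of Lemma 2

Latała [13] proved that $\mathbb P(\|Z\|\le t\,\mathbb E\|Z\|)\le Ct$ for every log-concave random vector $Z$ and every norm. Applying this to $V\mapsto f(UV)$, with $U$ fixed, proves the first bound.

For the second, fix $V\ne0$. Let $\ell$ be the Frobenius Lipschitz constant of the seminorm $F(U)=f(UV)$. There is a matrix $Y$ with $\|Y\|_F=\ell$ and $F(U)\ge|\langle Y,U\rangle|$ for all $U$.

We use two facts about Haar matrices [14, Chapters 2 and 5]. An $\ell$-Lipschitz function of $U$ has variance at most $C\ell^2/d_1$. The top $r\times r$ block $Z$ of $U$ has density proportional to $\det(I-Z^\top Z)^{(d_1-2r-1)/2}$ on $\{\|Z\|<1\}$, which is log-concave.

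After a rotation, $Y$ is supported on its first $r$ rows. Hence $\langle Y,U\rangle$ is log-concave, with variance $\ell^2/d_1$. A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation. This and Chebyshev's inequality show that each of
$$F(U)\ge\frac{\delta\ell}{4\sqrt{d_1}},\qquad \mathbb EF\le F(U)+\frac{C\ell}{\sqrt{\delta d_1}}$$
holds with probability at least $1-\delta/2$. Together they give the claim. ∎

### S3 Proof of Lemma 3

If $X_0$ solves (2), some $Y\in\partial f(X_0)$ has $Ye_i\in\operatorname{range}(B_i)$ for all $i$. The events $\mathcal E_i=\{\mathcal S_i\cap\operatorname{range}(B_i)\ne\emptyset\}$ are independent, so
$$\prod_i\mathbb P(\mathcal E_i)\ge\delta. \tag{10}$$

Fix $i$ with $w_i\ne0$. In the notation of (4), $\mathcal E_i$ is the event
$$\rho_ig_i\in U_\perp^\top\mathcal S_i+\operatorname{range}(H_i).$$
Let $g_i'$ be an independent copy of $g_i$. Let $h$ be the projection of $(g_i-g_i')/\sqrt2$ onto $\operatorname{range}(H_i)^\perp$. If the inclusion holds for both copies, subtracting and taking the inner product with $h/|h|$ gives
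$$\sqrt2\,\rho_i|h|\le\omega_i(U_\perp h/|h|).$$

Given $a_i$, the direction of $h$ is uniform and independent of $|h|^2\sim\chi^2_{d_1-L}$. Also $\mathbb E|h|^{-1}\le(d_1-L-2)^{-1/2}\le\sqrt{6/d_1}$. Jensen's and Markov's inequalities, together with (5), give
$$\mathbb P(\mathcal E_i\mid a_i)^2\le\mathbb E\big[\mathbb P(\mathcal E_i\mid a_i,H_i)^2\mid a_i\big]\le\frac{2\bar\omega_i}{\rho_i\sqrt{d_1}}=\frac{\xi_i}{\tau_i}. \tag{11}$$

Since $\mathbb E\xi_i\le\sqrt m$, (10) and (11) imply $\tau_i\le\sqrt m\,\delta^{-2}$. Thus $t_i=\delta^2\tau_i/(4\sqrt{2m})$ is at most one. Rescaling the Gaussian density gives
$$\mathbb P(\xi_i\le t_i\sqrt{2m})\ge t_i^m\,\mathbb P(\xi_i\le\sqrt{2m})\ge t_i^m/2.$$
On this event $\xi_i\le\tau_i/4$, so $\mathbb P(\mathcal E_i\mid a_i)\le1/2$. Therefore $\mathbb P(\mathcal E_i)\le\exp(-t_i^m/4)$.

By (10), $\sum_it_i^m\le4\log(1/\delta)\le4/\delta$. As $m\ge3$,
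$$\|\tau\|_m\le4\sqrt{2m}\,\delta^{-2}(4/\delta)^{1/3}\le9\sqrt m\,\delta^{-3}.\qquad∎$$

### S4 Proof of Lemma 4

We may assume that $\varepsilon$ is below a small absolute constant. For a standard Gaussian matrix $G$ with at most $d_1$ rows and a fixed matrix $T$, the Chevet–Gordon inequality [11, Section 8.7] gives
$$\mathbb E\|GT\|\le\sqrt{d_1}\,\|T\|+\|T\|_F. \tag{12}$$
We also use the Gaussian Poincaré inequality: an $\ell$-Lipschitz function of $G$ has variance at most $\ell^2$.

**Two operator norms.** Let $\Gamma=[\rho_1g_1,\dots,\rho_{d_2}g_{d_2}]$. By (7) and (12),
$$\mathbb E\|\Gamma\|\le\sqrt{2/3}+\sqrt\varepsilon,\qquad \operatorname{Var}\|\Gamma\|\le\varepsilon,\qquad \mathbb E\|\Gamma W^\top\|\le2\sqrt\varepsilon.$$
With probability at least $1-C\sqrt\varepsilon$, it follows that
$$\|\Gamma\|\le0.9,\qquad \|\Gamma W^\top\|\le0.02. \tag{13}$$

**A null space property.** For $Z=[z_1,\dots,z_{d_2}]\in\mathbb R^{(d_1-r)\times d_2}$, write $M=ZW^\top$ and $E=Z-MW$. We claim that, with probability at least $1-C\varepsilon$,
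$$H_i^\top z_i=0\ \text{ for all }i\quad\Longrightarrow\quad\|M\|_*\le4\|E\|_*. \tag{14}$$
By homogeneity, it suffices to show that $F(Z)=\sum_i|w_i|\,\|H_i^\top z_i\|_1$ is positive on
$$\mathcal T=\{Z:\|M\|_*=1,\ \|E\|_*\le1/4\}.$$
Since $M=\sum_iz_iw_i^\top$, every $Z\in\mathcal T$ satisfies
$$\mathbb EF(Z)=\sqrt{2/\pi}\,k\sum_i|w_i||z_i|\ge\sqrt{2/\pi}\,k.$$

Let $\Xi=\sup_{\mathcal T}(\mathbb EF-F)$. Let $\Gamma'$ have independent columns with laws $\mathcal N(0,|w_i|^2I)$. Symmetrization and the one-sided contraction inequality [15, Section 4.2] give
$$\mathbb E\Xi\le2\sqrt k\,\mathbb E\sup_{Z\in\mathcal T}\langle\Gamma',Z\rangle\le2\sqrt k\left(\mathbb E\|\Gamma'W^\top\|+\tfrac14\mathbb E\|\Gamma'\|\right).$$
By (7) and (12), the last two expectations are at most $2\sqrt{\varepsilon k}$ and $\sqrt{\varepsilon k}+\sqrt r$. Since $r\le k$, we obtain $\mathbb E\Xi\le k(1/2+5\sqrt\varepsilon)$.

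As a function of $(H_i)_i$, the variable $\Xi$ has Lipschitz constant at most
$$\sqrt k\,\max_i|w_i|\,\sup_{\mathcal T}\|Z\|_F\le2k\sqrt\varepsilon.$$
Chebyshev's inequality gives $\Xi<\sqrt{2/\pi}\,k$ with probability at least $1-C\varepsilon$. This proves (14).

**Recovery.** Assume (13) and (14). Let $B_i^\top\Delta e_i=0$ for all $i$, and put $Z=U_\perp^\top\Delta$. Then
$$a_i^\top U^\top\Delta e_i+G_i^\top z_i=0. \tag{15}$$
Multiplying by $K_i^\top$ gives $H_i^\top z_i=0$. Taking the inner product with $a_i^\dagger w_i$ and summing gives
$$\langle UW,\Delta\rangle=-\langle\Gamma,Z\rangle=-\langle\Gamma,E\rangle-\langle\Gamma W^\top,M\rangle.$$
By (6), (13) and (14),
$$\|U\Sigma W+\Delta\|_*-\|U\Sigma W\|_*\ge\langle UW,\Delta\rangle+\|E\|_*\ge0.02\,\|E\|_*.$$
This is positive unless $E=0$. In that case (14) gives $Z=0$, and (15) gives $\Delta=0$ because each $a_i$ has rank $r$. ∎

### S5 Proof of Lemma 5

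The sums $\sum_i\beta_iv_iv_i^\top$ with admissible weights form a compact convex set containing zero. By separation, this set contains $I_r$ provided that
$$\operatorname{tr}S\le\frac{108r}{d_2}\,F(S),\qquad F(S)=\sum_i\theta_i(v_i^\top Sv_i)_+,$$
for all symmetric $S$ with $\operatorname{tr}S>0$.

Let $g$ be standard Gaussian in $\mathbb R^r$, and normalize $S$ by
$$\mathbb E(g^\top Sg)^2=(\operatorname{tr}S)^2+2\|S\|_F^2=1.$$
For Gaussian polynomials of degree two, hypercontractivity bounds the $L_4$ norm by three times the $L_2$ norm. Hölder's inequality then gives $\mathbb E|g^\top Sg|\ge1/9$. Since $\mathbb E\,g^\top Sg>0$,
$$r\,\mathbb E(v_i^\top Sv_i)_+=\mathbb E(g^\top Sg)_+\ge1/18.$$
Thus $\mathbb EF(S)\ge d_2/(54r)$.

With independent signs $\epsilon_i$, symmetrization and contraction give
$$\mathbb E\sup_S|F(S)-\mathbb EF(S)|\le4\,\mathbb E\Big\|\sum_i\epsilon_i\theta_iv_iv_i^\top\Big\|_F\le4\sqrt{d_2}.$$
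By Markov's inequality, with probability at least $1-432r/\sqrt{d_2}$ we have $F(S)\ge d_2/(108r)$ for every normalized $S$. Since $\operatorname{tr}S\le1$, this completes the proof. ∎
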